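# Characterising Positional Determinacy of Finite Justification Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Justification theory defines the semantics of rule-based languages through explanations. Such a semantics is usable only if it is consistent: the best justifications of a fact and of its complement must have opposite values. For finite systems, Marynissen, Bogaerts and Denecker showed that monotonicity and selectivity of the branch evaluation suffice, since they yield positional strategies in an associated game.

We replace these sufficient conditions by an exact one. Fix a finite dependency graph and an arbitrary branch evaluation. The games of all rule sets over the graph are positionally determined if and only if branches can be replaced by lassos and the good lassos form lopsided sets in the sense of Lawrence. For evaluations that respect negation, this condition implies consistency on complementary frames. The converse holds if the graph contains no defined fact together with its complement.

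For transitive evaluations we identify all obstructions to lopsidedness. Each can be traversed while visiting every fact at most twice. This gives new determinacy results, for instance when loops are weighed by a qualitative order instead of numbers. Finally, every lopsided set is realised by a transitive evaluation, and almost none of these evaluations is equivalent to a monotone and selective one.

## 1 Introduction

In justification theory, a fact holds when it has a good explanation. An explanation, or *justification*, is assembled from the rules of a program, and a *branch evaluation* judges the chains of reasons in it. Varying the evaluation produces the supported, Kripke-Kleene, stable and well-founded semantics of logic programs, and many others. The theory began with tree-like justifications (Denecker 1993). Graph-like justifications, which use a single rule for each fact, came later (Denecker et al. 2015).

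The freedom to choose an evaluation has a price. A fact may lack a good justification while its complement lacks one too. Deciding when this cannot happen is the *consistency problem*. Marynissen et al. (2020) turned it into a question about positional strategies in games. Following Gimbert and Zielonka (2005), they proved that *monotone* and *selective* evaluations are consistent on finite systems. Marynissen and Bogaerts (2022) list the problem for graph-like justifications as open.

One might expect game theory to supply the converse, since it has exact characterisations of positional determinacy (Gimbert and Zielonka 2005; Colcombet and Niwiński 2006; Casares and Ohlmann 2024; Berthon and Le Roux 2026). Those results concern all arenas over a set of colours, and their proofs give the same colour to many vertices. A branch evaluation sees the facts themselves, and each fact occurs only once in the game. We show that this changes the answer. Our contributions, all for finite dependency graphs, are the following.

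- For an arbitrary evaluation, we characterise when every rule set over a given graph has a positionally determined game (Theorem 5.3). The criterion mentions neither rules nor players. Its main part says that if reversing a collection of binary choices all at once never affects the outcome, then these choices do not affect the outcome at all.
- For evaluations that respect negation, we deduce an exact criterion for consistency in two settings: graphs without complementary defined facts, and evaluations that ignore the names of facts (Corollary 5.5). In the remaining cases the criterion is sufficient, and we show that it need not be necessary.
- For transitive evaluations, we prove a structure theorem that expresses the criterion in terms of loops (Theorem 6.2). It shows that, once branches can be replaced by lassos, selectivity is needed only for closed paths that visit no fact more than twice. It also gives positional determinacy for a qualitative version of mean-payoff games (Corollary 6.5).
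- We construct a family of consistent evaluations of which only a vanishing fraction is equivalent to a monotone and selective one. We also show that frames of bounded size cannot test consistency (Theorem 6.6).

The tool behind these results is the theory of *lopsided sets* of Lawrence (1983). All proofs are in the appendix.

## 2 Justification systems

A *fact space* is a set $\mathcal F$ that contains the truth values $\mathbf f<\mathbf u<\mathbf t$. It carries an involution $\sim$ that swaps $\mathbf t$ and $\mathbf f$ and fixes only $\mathbf u$. Some facts other than the truth values are *defined*, and the rest are *open*. Each defined fact is positive or negative, and its complement is defined and has the other sign.

**Definition 2.1.** A *frame* gives each defined fact $x$ a non-empty set of *rules* $x\leftarrow A$, where the *body* $A$ is a non-empty set of facts. A *selection* for $x$ is a set formed by picking one element from the body of each rule for $x$. The frame is *complementary* if, for every defined $x$,

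1. for each selection $S$ for $x$ there is a rule ${\sim}x\leftarrow A$ with $A\subseteq{\sim}S$, and
2. $A\cap{\sim}A'\ne\emptyset$ for all rules $x\leftarrow A$ and ${\sim}x\leftarrow A'$.

This form of complementarity follows Marynissen and Bogaerts (2022). A frame is *finite* if its fact space is finite.

**Definition 2.2.** A *branch* is an infinite sequence of defined facts, or a finite non-empty sequence of defined facts followed by an open fact. A *branch evaluation* $\mathcal B$ maps branches to facts. It *respects negation* if $\mathcal B({\sim}\mathbf b)={\sim}\mathcal B(\mathbf b)$. It is *transitive* if deleting the first element of a branch with at least three elements never changes its image.

An *interpretation* $\mathcal I$ maps facts to truth values, commutes with $\sim$ and fixes the truth values. The *value* of a branch $\mathbf b$ is $\mathcal I(\mathcal B(\mathbf b))$.

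A frame defines a game between two players. At a defined fact, $\mathbf T$ picks a rule, and $\mathbf F$ picks the next fact from its body. A *positional strategy* for $\mathbf T$ fixes one rule for each defined fact. A positional strategy for $\mathbf F$ fixes one element of the body of each rule. General strategies may depend on the history.

Graph-like justifications correspond to positional strategies for $\mathbf T$, and tree-like ones to general strategies (Marynissen et al. 2020). Thus the *graph-like supported value* $\mathrm{SV}_g(x,\mathcal I)$ is the largest value that $\mathbf T$ can guarantee from $x$ with a positional strategy. The *tree-like supported value* $\mathrm{SV}_t(x,\mathcal I)$ allows general strategies. The system is *consistent at $x$* if $\mathrm{SV}_g({\sim}x,\mathcal I)={\sim}\mathrm{SV}_g(x,\mathcal I)$.

Unless stated otherwise, we fix $\mathcal B$, $\mathcal I$ and a *threshold* $\theta\in\{\mathbf u,\mathbf t\}$. A branch is *good* if its value is at least $\theta$, and *bad* otherwise. Two branches *agree* if both are good or both are bad.

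**Definition 2.3.** A strategy for $\mathbf T$ *wins from $x$* if all branches from $x$ that are compatible with it are good. A strategy for $\mathbf F$ wins from $x$ if all such branches are bad. A frame is *determined at $x$* if one of the players has a **positional** strategy that wins from $x$.

The following proposition restates the link with consistency (Marynissen et al. 2020, Theorems 5.8 and 5.12).

**Proposition 2.4.** *If a frame is determined at $x$ for both thresholds, then $\mathrm{SV}_g(x,\mathcal I)=\mathrm{SV}_t(x,\mathcal I)$. If the frame is complementary and $\mathcal B$ respects negation, then it is determined at $x$ for both thresholds if and only if the system is consistent at $x$.*

We need only one consequence each of monotonicity and selectivity. Let $r$ be a possibly empty path leading to a fact $y$.

- **(M)** If two branches $\mathbf b,\mathbf b'$ from $y$ have the same value, then so do $r\mathbf b$ and $r\mathbf b'$.
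- **(S)** If $p$ and $q$ are closed paths at $y$, then the value of $r(pq)^\omega$ lies between those of $rp^\omega$ and $rq^\omega$.

## 3 Research questions

We fix which facts may depend on which, and let the rules vary.

**Definition 3.1.** A *dependency graph* $D$ is a finite directed graph on facts in which exactly the defined facts have successors. Its edges are called *steps*, and its simple cycles are called *loops*. A frame is *over $D$* if every rule for a defined fact $y$ of $D$ has only successors of $y$ in its body. The graph is *strict* if it contains no defined fact together with its complement.

Every finite frame is over some dependency graph. Rules for facts outside $D$ play no part in games that start in $D$. The next construction will provide our examples.

**Definition 3.2.** Let $\psi$ assign a truth value to every loop of defined facts. The evaluation $\mathcal B_\psi$ maps a finite branch to its last element. It maps an infinite branch to $\mathbf t$ (respectively $\mathbf f$) if the branch visits finitely many facts and $\psi$ gives this value to every loop formed by its infinitely repeated steps. It maps all other branches to $\mathbf u$.

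This evaluation is transitive, and it respects negation if $\psi$ does.

**Example 3.3.** The *ring* $R_n$ has positive facts $x_i,a_i^0,a_i^1$ for $1\le i\le n$ and steps $x_i\to a_i^j\to x_{i+1}$, where $x_{n+1}=x_1$. It has one loop $C_s$ for each $s\in\{0,1\}^n$. For $U\subseteq\{0,1\}^n$, put $\psi(C_s)=\mathbf t$ and $\psi({\sim}C_s)=\mathbf f$ when $s\in U$, and give all other loops the value $\mathbf u$. Write $\mathcal B_U$ for $\mathcal B_\psi$, and let $\theta=\mathbf t$.

First take $U=\{00,11\}$ and the rules
$$x_1\leftarrow a_1^0,\qquad x_1\leftarrow a_1^1,\qquad x_2\leftarrow a_2^0,a_2^1,\qquad a_i^j\leftarrow x_{i+1}.$$
Each player can defeat any fixed choice of the other, so this frame is not determined.

Next let $U\subseteq\{0,1\}^4$ be given by $(s_1\wedge s_3)\vee(s_2\wedge s_4)$. Every frame over $R_4$ is determined, since $\mathbf T$ always prefers $a_i^1$ and $\mathbf F$ always prefers $a_i^0$. Yet a branch that alternates between the good loops $C_{1010}$ and $C_{0101}$ also alternates, when read from $x_3$, between the bad loops $C_{0110}$ and $C_{1001}$. As we will see, no monotone and selective evaluation has the same supported values.

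So the known criteria are not necessary, even up to equivalence. This leaves two questions.

> **Research question 1:** for exactly which $\mathcal B$ and $D$ is every frame over $D$ determined?

> **Research question 2:** for transitive $\mathcal B$, how can the answer be read off from the loops of $D$?

## 4 Lopsided sets

Let $N$ be a finite set. A *face* of $\{0,1\}^N$ is obtained by fixing some coordinates, possibly none. The free coordinates are its *directions*, and a *$B$-face* is a face whose set of directions is $B$. The *mirror image* $\bar s$ of a point $s$ in a face is obtained by flipping all directions of that face.

**Definition 4.1.** Let $U\subseteq\{0,1\}^N$, and let $F$ be a face with directions $M$.

- A set $B\subseteq M$ is *decided on $F$* if $F\cap U$ contains a $B$-face or $F\setminus U$ contains an $(M\setminus B)$-face.
- $U$ is *lopsided* if, on every face, every set of directions is decided.
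- $U$ is *symmetric on $F$* if $s\in U\Leftrightarrow\bar s\in U$ for all $s\in F$. It is *constant on $F$* if $F\subseteq U$ or $F\cap U=\emptyset$.

Intuitively, $\mathbf F$ controls the coordinates in $B$ and $\mathbf T$ controls the others. The set $B$ is decided if one player can announce their choices in advance and still win.

**Theorem 4.2** (Lawrence 1983). *A set is lopsided if and only if it is constant on every face on which it is symmetric.*

We also need the shape of a minimal failure, which likewise goes back to Lawrence.

**Lemma 4.3.** *Suppose that the restriction of $U$ to each proper face is lopsided, and that some $B$ with $|B|=k$ is undecided on $\{0,1\}^N$. Then $0<k<|N|$. For each $C\subseteq N$ with $|C|=k-1$, the set $U$ contains exactly two $C$-faces, and they are mirror images in $\{0,1\}^N$. Moreover, $U$ is the union of all these faces. In particular, $U$ is symmetric and not constant.*

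## 5 Consistency of justification systems

**The criterion.** We first attach subsets of cubes to a dependency graph $D$.

**Definition 5.1.** A *lasso* is a branch that always leaves a given fact by the same step. A *cube* of $D$ is a subgraph $Q$ in which every defined fact of $D$ keeps one or two successors. The facts that keep two are its *forks*.

Let $N$ be the set of forks. Each $s\in\{0,1\}^N$ picks a successor for every fork, and hence a lasso from each defined fact $x$. We write $U_x(Q)$ for the set of those $s$ for which this lasso is good. Faces of $\{0,1\}^N$ correspond to cubes inside $Q$.

**Definition 5.2.** Let $x$ be a defined fact of $D$.

- $\mathcal B$ is *lasso-bounded at $x$* if every branch $\mathbf b$ from $x$ in $D$ agrees with some lasso from $x$ that uses only steps of $\mathbf b$.
- $\mathcal B$ is *lopsided at $x$* if, for every cube $Q$, the set $U_x(Q)$ is constant whenever it is symmetric on $\{0,1\}^N$.

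The two conditions are independent. The inconsistent evaluation $\mathcal B_{\mathrm{ex}}$ of Marynissen et al. (2020) treats lassos as the well-founded evaluation does, and fails only the first condition. Every $\mathcal B_\psi$ is lasso-bounded (Lemma A.3), so $\mathcal B_{\{00,11\}}$ fails only the second. Together, the conditions answer the first research question.

**Theorem 5.3.** *Let $\mathcal B$ be any branch evaluation and $x$ a defined fact of a dependency graph $D$. Every frame over $D$ is determined at $x$ if and only if $\mathcal B$ is lasso-bounded and lopsided at $x$.*

To handle arbitrary rule sets, the proof breaks each move into binary decisions. Symmetry then forces all but the first free decision at each fact to be irrelevant, which brings us back to a cube.

**The criterion from one player's side.** Determinacy speaks about both players. For lasso-bounded evaluations, it can be detected from the strategies of $\mathbf T$ alone.

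For a set $B$ of forks of $Q$, let $Q[B]$ be the following frame. Each fork in $B$ has one rule, whose body consists of both successors. Every other defined fact has one rule $y\leftarrow z$ for each step $y\to z$ of $Q$. The *loop-checking game* of a frame stops as soon as a fact is open or repeated, and $\mathbf T$ wins it if the resulting lasso is good.

**Theorem 5.4.** *Let $\mathcal B$ be lasso-bounded at $x$. For games from $x$, the following are equivalent.*

1. *Every frame over $D$ is determined.*
2. *In every frame over $D$, two winning positional strategies for $\mathbf T$ that differ at $k$ facts of $D$ are connected by $k$ changes of a single rule, with every intermediate strategy winning.*
3. *For every cube $Q$, player $\mathbf T$ wins positionally in exactly $|U_x(Q)|$ of the frames $Q[B]$.*
4. *In every frame over $D$ in which $\mathbf T$ wins the loop-checking game, $\mathbf T$ has a winning positional strategy.*

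**Consequences for consistency.** Say that $\mathcal B$ *ignores names* if the value of a branch is unchanged when its defined facts are replaced injectively by facts of the same sign and truth value, possibly from a larger fact space. All five evaluations considered by Marynissen et al. (2020) have this property.

**Corollary 5.5.** *Let $\mathcal B$ respect negation. Call $\mathcal B$* balanced at $x$ *if it is lasso-bounded and lopsided at $x$ for both thresholds.*

1. *If $\mathcal B$ is balanced at $x$, then every complementary frame over $D$ is consistent at $x$ and satisfies $\mathrm{SV}_g(x,\mathcal I)=\mathrm{SV}_t(x,\mathcal I)$.*
2. *If $D$ is strict and every complementary frame over $D$ is consistent at $x$, then $\mathcal B$ is balanced at $x$.*
3. *Suppose that $D$ is strict and the good branches from $x$ form a Borel set for both thresholds. Then $\mathcal B$ is balanced at $x$ if and only if $\mathrm{SV}_g$ and $\mathrm{SV}_t$ coincide at $x$ and at ${\sim}x$ in every complementary frame over $D$.*
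4. *If $\mathcal B$ ignores names, then it is consistent on all finite complementary frames if and only if it is balanced for all $D$, $x$ and $\mathcal I$.*

**Example 5.6.** Strictness cannot be dropped from part 2. Modify $R_4$ by taking $x_{i+2}={\sim}x_i$ and $a_{i+2}^j={\sim}a_i^j$ for $i=1,2$. Give a branch from $x_1$ the value $\mathbf t$ if its first four choices satisfy $s_1=0$, $s_3=1$ and $s_2=s_4$, and the value $\mathbf f$ otherwise. Extend this to an evaluation that respects negation. The face $s_1=0,\ s_3=1$ shows that it is not lopsided at $x_1$.

In a complementary frame, however, either every body for $x_1$ contains $a_1^1$, or $x_1\leftarrow a_1^0$ is a rule and so every body for $x_3$ contains $a_3^0$. In both cases $\mathbf F$ wins positionally from $x_1$.

## 6 Transitive branch evaluations

**Obstructions.** If $\mathcal B$ is transitive, the branch that runs around a closed path forever has the same value wherever it starts. We can therefore call closed paths, and in particular loops, good or bad.

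**Definition 6.1.** Let $K$ be a strongly connected subgraph of $D$ in which every fact has one or two successors and at least one fact is a fork. A *link* is a path from a fork to the next fork. We call $K$ a *knot* if exactly two links end in each fork. Two loops of $K$ are *opposed* if they share no link. A knot is a *conflict* if opposed loops always agree, but not all of its loops agree.

Two links through the same non-fork end in the same fork. A tour that uses each link of a knot once therefore visits each fact at most twice. The ring $R_2$ under $\mathcal B_{\{00,11\}}$ is a conflict. So is a cycle of length at least three with steps in both directions, if its loops of length two are good and its two long loops are bad.

**Theorem 6.2.** *A transitive evaluation is lopsided at every defined fact of $D$ if and only if $D$ contains no conflict. Hence all frames over $D$ are determined at all defined facts of $D$ if and only if the evaluation is lasso-bounded at these facts and $D$ contains no conflict.*

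The proof takes a symmetric, non-constant cube with as few forks as possible. Lemma 4.3 is used to show that the starting fork does not matter. Symmetry then forces two links to enter each fork, and a count shows that there are no other links.

**New sufficient conditions.** Conflicts are rigid enough to be excluded by short arguments.

**Corollary 6.3.** *Let $\mathcal B$ be transitive. Every conflict contains non-empty families of loops $\mathcal C_1,\mathcal C_2,\mathcal E$ with the following properties.*

1. *Within each of $\mathcal C_1$ and $\mathcal C_2$, no two loops share a fact.*
2. *All loops in $\mathcal C_1\cup\mathcal C_2$ are good and all loops in $\mathcal E$ are bad, or the other way round.*
3. *Each step occurs equally often in $\mathcal C_1\cup\mathcal C_2$ and in $\mathcal E$.*

For the well-founded evaluation this is impossible, since the steps of purely negative (or purely positive) loops can only be rearranged into loops of the same kind. It is also impossible when a loop is judged by the sign of a sum of weights. This recovers positional determinacy for the threshold version of the mean-payoff games of Ehrenfeucht and Mycielski (1979).

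**Corollary 6.4.** *Let $\mathcal B$ be transitive and lasso-bounded at all defined facts of $D$. Suppose that $pq$ agrees with $p$ whenever $p$ and $q$ are closed paths at the same fact, $p$ agrees with $q$, and $pq$ visits no fact more than twice. Then every frame over $D$ is determined at every defined fact of $D$.*

The next application uses no numbers at all. A *qualitative order* is a total preorder $\succeq$ on the sets of defined facts of $D$ that satisfies de Finetti's axiom:
$$X\succeq Y\iff X\cup Z\succeq Y\cup Z\qquad\text{whenever } Z\cap(X\cup Y)=\emptyset .$$
Such an order need not be representable by weights (Kraft et al. 1959).

**Corollary 6.5.** *Let $\succeq$ be a qualitative order. Let $\psi$ give a loop of $D$ the value $\mathbf t$, $\mathbf u$ or $\mathbf f$ according to whether its set of negative facts is strictly above, equivalent to, or strictly below its set of positive facts. Under $\mathcal B_\psi$, every frame over $D$ is determined at every defined fact of $D$, for both thresholds.*

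**Every lopsided set occurs.** Finally, we return to the evaluations $\mathcal B_U$ of Example 3.3.

**Theorem 6.6.**

1. *$\mathcal B_U$ is consistent on all finite complementary frames if and only if $U$ is lopsided.*
2. *For each $n\ge2$, some $\mathcal B_U$ is inconsistent on a finite complementary frame, but consistent on all such frames in which fewer than $n$ facts depend directly on more than one fact.*
3. *Let $n=2h$. At least $2^{\binom{2h}{h}}$ sets $U\subseteq\{0,1\}^n$ are lopsided. For at most $(2^h+1)^{2^{h+1}}$ sets $U$ does some monotone and selective evaluation give the facts of $R_n$ the same graph-like supported values as $\mathcal B_U$ in all complementary frames over $R_n$.*

The logarithms of these two bounds are of order $2^n/\sqrt n$ and $n2^{n/2}$. The fraction covered by monotonicity and selectivity thus tends to zero doubly exponentially fast.

## 7 Conclusion

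We characterised the branch evaluations for which all rule sets over a finite dependency graph have positionally determined games. For evaluations that respect negation, this settles graph-like consistency on strict graphs, and on all finite complementary frames when the evaluation ignores names. For transitive evaluations, the only obstructions besides a failure of lasso-boundedness are conflicts.

Lopsided sets are also known as ample or extremal sets. Parts 2 and 3 of Theorem 5.4 are game versions of their known characterisations by isometry and by counting (Bollobás and Radcliffe 1995; Bandelt et al. 2006). The count behind part 4 adapts order shattering (Anstee et al. 2002). The closest work to Section 5 is that of Chepoi and Maat (2026). They extend ample sets to products of finite sets, show that ampleness can be tested on subcubes, and obtain examples from payoff games. The observation that such games produce lopsided sets is therefore not ours. What we add is the equivalence for arbitrary evaluations and rule sets, and the results of Section 6.

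Our loop-checking games are close to the first-cycle games of Aminof and Rubin (2017). They prove positional determinacy when the good and the bad cycles are both closed under rotation and concatenation. Corollary 6.4 needs closure only for paths that visit no fact more than twice. Loho et al. (2025) study which valuations of loops come from numerical weights.

Two cases remain open. The first is an exact criterion for consistency when the evaluation depends on names and the graph contains complementary facts; Example 5.6 shows that ours is too strong there. The second is that of infinite frames, where an argument by minimal counterexample is not available.

## Appendix A Proofs

### Games and supported values

**Proof of Proposition 2.4.** Let $v$ be the minimum, over positional strategies for $\mathbf F$, of the largest value of a compatible branch from $x$. Any two strategies of opposite players have a common branch, so $\mathrm{SV}_g(x,\mathcal I)\le\mathrm{SV}_t(x,\mathcal I)\le v$. The frame is determined for both thresholds exactly when $\mathrm{SV}_g(x,\mathcal I)=v$. This proves the first claim.

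Now let the frame be complementary. A positional strategy for $\mathbf F$ gives a selection $S_y$ for each $y$, and $\mathbf T$ can choose at ${\sim}y$ a body inside ${\sim}S_y$. Conversely, if $\mathbf T$ chooses ${\sim}y\leftarrow A'$, then $\mathbf F$ can answer every rule $y\leftarrow A$ inside $A\cap{\sim}A'$. In both cases, each branch of the new strategy is the complement of a branch of the old one. If $\mathcal B$ respects negation, it follows that $v={\sim}\mathrm{SV}_g({\sim}x,\mathcal I)$. ∎

### Lopsided sets

The results of Section 4 are known. We prove them to keep the paper self-contained.

**Lemma A.1.** *Let $U$ be symmetric and not constant on $\{0,1\}^N$, and let $B$ be maximal such that $U$ contains a $B$-face. Then $B\neq N$. For each $y\notin B$, the set $U$ contains $B$-faces with both values of $y$, but no $(B\cup\{y\})$-face.*

*Proof.* Such a $B$ exists because $U\ne\emptyset$, and $B\ne N$ because $U$ is not the whole cube. Take a $B$-face in $U$ and its mirror image. ∎

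**Lemma A.2.** *If a lopsided set $U$ contains two distinct $B$-faces, then each $B$-face $F\subseteq U$ lies in a larger face contained in $U$.*

*Proof.* Choose another $B$-face $F'\subseteq U$ such that the set $Y$ of coordinates where it differs from $F$ is as small as possible. If $|Y|=1$, then $F\cup F'$ is the required face.

Suppose that $|Y|\ge2$, and take $y\in Y$. In the $(B\cup Y)$-face through $F$, the only $B$-faces contained in $U$ are $F$ and $F'$. So $U$ contains no $(B\cup\{y\})$-face there. Every $(Y\setminus\{y\})$-face there meets $F$ or $F'$. Hence $B\cup\{y\}$ is undecided on that face, a contradiction. ∎

**Proof of Lemma 4.3.** The sets $\emptyset$ and $N$ are always decided, so $0<k<|N|$. Put $A=N\setminus B$ and take $y\in B$. The set $B\setminus\{y\}$ is decided on each face $y=j$, and the complement of $U$ contains no $A$-face. So for $j=0,1$, the set $U$ contains a $(B\setminus\{y\})$-face $F_j$ with $y=j$.

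Suppose that some such $F_0$ and $F_1$ have the same value at a coordinate $z\in A$. On the face where $z$ has this value, every $(A\setminus\{z\})$-face meets $F_0$ or $F_1$, and $U$ contains no $B$-face. Then $B$ is undecided on a proper face, which is impossible. Thus any such $F_0$ and $F_1$ are mirror images, and so both are unique.

By uniqueness, for $z\in A$ the set $U$ contains no face with directions $(B\setminus\{y\})\cup\{z\}$. The same argument applied to the complement of $U$ shows that it contains no face with directions $(A\setminus\{z\})\cup\{y\}$. Hence $(B\setminus\{y\})\cup\{z\}$ is undecided. By repeated exchanges, every set of size $k$ is undecided. This proves the claim about $C$-faces.

Finally, let $F$ be a maximal face contained in $U$, with directions $C'$. Then $|C'|\le k-1$. Suppose that $|C'|<k-1$. Choose $C\supsetneq C'$ of size $k-1$, and $z\notin C$. One of the two $C$-faces in $U$ has the same value at $z$ as $F$, and it contains at least two $C'$-faces. Lemma A.2, applied where $z$ has this value, contradicts the maximality of $F$. So every point of $U$ lies in one of the stated faces. ∎

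**Proof of Theorem 4.2.** Suppose that $U$ is symmetric and not constant on some face. On that face, the set $B\cup\{y\}$ of Lemma A.1 is undecided, because every assignment to these coordinates extends to a point of $U$. Conversely, if $U$ is not lopsided, apply Lemma 4.3 to a minimal face that has an undecided set. ∎

### The general criterion

**Proof of Theorem 5.3.** *Necessity.* Let $\mathbf b$ be a branch from $x$. Defined facts that do not occur in $\mathbf b$ receive arbitrary rules.

If $\mathbf b$ is good, take a rule $y\leftarrow z$ for each step of $\mathbf b$. Player $\mathbf F$ cannot avoid $\mathbf b$, so $\mathbf T$ wins positionally. This strategy traces a good lasso along steps of $\mathbf b$. If $\mathbf b$ is bad, give each defined fact of $\mathbf b$ a single rule whose body is its set of successors in $\mathbf b$. Now $\mathbf F$ wins positionally and traces a bad lasso. So $\mathcal B$ is lasso-bounded.

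A winning positional strategy in $Q[B]$, for either player, shows that $B$ is decided for $U_x(Q)$. Faces correspond to cubes, so $U_x(Q)$ is a lopsided set. By Theorem 4.2, it is constant if it is symmetric.

*Sufficiency.* Take a frame over $D$. For each defined fact $y$ of $D$, build a binary tree in two layers. The upper layer has one leaf for each rule for $y$, and its inner nodes belong to $\mathbf T$. At each of these leaves, attach a binary tree with one leaf for each element of the body. Its inner nodes belong to $\mathbf F$.

Let $N$ be the set of inner nodes of all the trees. A point $s\in\{0,1\}^N$ directs each node to a child. It thus selects a successor of each defined fact, and hence a lasso from $x$. Let $U$ be the set of points whose lasso is good.

We claim that $U$ is lopsided. Let $U$ be symmetric on a face $F$. In each tree, follow the fixed coordinates from the root, and call the first free node reached, if there is one, *leading*. Let $g$ be a free node that is not leading, and write $s^g$ for $s$ with $g$ flipped. We show that $s\in U\Leftrightarrow s^g\in U$ for all $s\in F$.

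If $g$ is not below a leading node, it is never reached. Otherwise, let $w$ be the leading node above $g$. If $s$ directs $w$ away from $g$, then $s$ and $s^g$ give the same lasso. If $s$ directs $w$ towards $g$, then $\bar s$ directs it away, and
$$s\in U\iff\bar s\in U\iff\bar s^{\,g}\in U\iff s^g\in U.$$

So on $F$, membership in $U$ depends only on the leading nodes. Fix the other free nodes arbitrarily. The set $U$ is still symmetric on the resulting face. On that face each defined fact has one or two possible successors, and these form a cube $Q$. Flipping all leading nodes flips all forks of $Q$, so $U_x(Q)$ is symmetric and hence constant. Therefore $U$ is constant on $F$, and the claim follows from Theorem 4.2.

In particular, the set of nodes of $\mathbf F$ is decided. In the first case, $\mathbf T$ can fix its nodes so that all completions lie in $U$. This selects a rule for each fact, and every lasso compatible with these rules arises from a completion. All these lassos are good, so by lasso-boundedness no compatible branch is bad. In the second case, $\mathbf F$ can fix its nodes so that no completion lies in $U$. This selects an element of each body, and the same reasoning shows that no compatible branch is good. ∎

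**Proof of Theorem 5.4.** By lasso-boundedness, $\mathbf T$ wins $Q[B]$ positionally exactly when $U_x(Q)$ contains a $B$-face. By Theorem 5.3, part 1 fails exactly when some $U_x(Q)$ is symmetric and not constant.

*(1) ⇒ (2).* Let $\sigma,\sigma'$ be winning strategies that differ at $k\ge2$ facts, one of which is $y$. We identify rules with their bodies. Form a frame in which $y$ has the single body $\sigma(y)\cup\sigma'(y)$, and every other defined fact $z$ has the bodies $\sigma(z)$ and $\sigma'(z)$. A positional strategy for $\mathbf F$ picks at $y$ an element of $\sigma(y)$ or of $\sigma'(y)$. It then shares a lasso with $\sigma$ or with $\sigma'$, so it does not win.

Hence $\mathbf T$ wins positionally in this frame. Shrinking the body at $y$ to $\sigma(y)$ or to $\sigma'(y)$ gives two winning strategies in the original frame. They differ only at $y$, so one of them is neither $\sigma$ nor $\sigma'$. At each fact it coincides with $\sigma$ or $\sigma'$, and induction on $k$ applies.

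*(2) ⇒ (1).* Let $U_x(Q)$ be symmetric and not constant, and take $B$ from Lemma A.1. In $Q[B]$, player $\mathbf T$ has at least two winning positional strategies. No two of them differ at exactly one fact, so (2) fails.

*(1) ⇔ (3).* Let $w(Q)$ be the number of frames $Q[B]$ that $\mathbf T$ wins positionally. Fixing a fork $y$ gives cubes $Q_0$ and $Q_1$. Let $y\notin B$. Then $\mathbf T$ wins $Q[B]$ positionally if and only if it so wins at least one of $Q_0[B]$ and $Q_1[B]$. It wins $Q[B\cup\{y\}]$ positionally only if it so wins both. Summing over $B$ gives
$$w(Q)\le w(Q_0)+w(Q_1).$$
By induction, $w(Q)\le|U_x(Q)|$.

If $\mathbf T$ wins both $Q_0[B]$ and $Q_1[B]$ positionally, then $\mathbf F$ has no winning positional strategy in $Q[B\cup\{y\}]$. So under (1) the displayed inequality is always an equality, which gives (3). If $U_x(Q)$ is symmetric and not constant, the inequality is strict for the fork $y$ of Lemma A.1.

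*(1) ⇒ (4).* A winning positional strategy for $\mathbf F$ also wins the loop-checking game.

*(4) ⇒ (3).* Let $c(Q)$ be the number of frames $Q[B]$ in which $\mathbf T$ wins the loop-checking game. If no fork is reachable from $x$, then clearly $c(Q)=|U_x(Q)|$. Otherwise split $Q$ at the first fork $y$ reached. The game stops if it returns to $y$. So for $y\notin B$, player $\mathbf T$ wins in $Q[B]$ if and only if it wins in at least one of $Q_0[B]$ and $Q_1[B]$, and wins in $Q[B\cup\{y\}]$ if and only if it wins in both. Thus $c(Q)=c(Q_0)+c(Q_1)$, and $c(Q)=|U_x(Q)|$ by induction. Now (4) gives $w(Q)\ge|U_x(Q)|$. ∎

**Proof of Corollary 5.5.** Part 1 follows from Theorem 5.3 and Proposition 2.4.

For part 2, we show that any rules over a strict $D$ extend to a complementary frame. For each defined $y$ in $D$, give ${\sim}y$ the rules ${\sim}y\leftarrow{\sim}S$, where $S$ ranges over the selections for $y$. Give all remaining defined facts the body $\{\mathbf u\}$. The only condition that needs checking is condition 1 of Definition 2.1 for ${\sim}y$. It holds because a set that meets every selection for $y$ contains a body for $y$: otherwise some selection would avoid it. So every frame over $D$ is determined at $x$, and Theorem 5.3 applies.

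For part 3, let $v'$ be defined like $v$ in the proof of Proposition 2.4, but with general strategies. The argument given there, applied to each history, shows that $v'={\sim}\mathrm{SV}_t({\sim}x,\mathcal I)$. Borel games are determined by general strategies (Martin 1975), so
$$\mathrm{SV}_g(x,\mathcal I)\le\mathrm{SV}_t(x,\mathcal I)={\sim}\mathrm{SV}_t({\sim}x,\mathcal I)\le{\sim}\mathrm{SV}_g({\sim}x,\mathcal I).$$
Hence consistency at $x$ is equivalent to coincidence at both $x$ and ${\sim}x$. Now use parts 1 and 2.

For part 4, replace each defined fact of $D$ by a fresh fact of the same sign and truth value, with a fresh complement. The result is strict, and corresponding branches have the same value. Again use parts 1 and 2. ∎

### Transitive evaluations

An *ending* is a loop or a step into an open fact. Every lasso has an ending, and for a transitive evaluation the ending determines its value. An ending that is reachable from $y$ in a subgraph is the ending of a lasso from $y$ in that subgraph: take a shortest path to it.

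**Lemma A.3.** *Every $\mathcal B_\psi$ is lasso-bounded at every defined fact of every dependency graph.*

*Proof.* A finite branch can be shortened to a simple path with the same last element. For an infinite branch $\mathbf b$, each loop of infinitely repeated steps is the ending of a lasso that starts where $\mathbf b$ does and uses only its steps. If $\mathbf b$ has value $\mathbf t$ or $\mathbf f$, all these loops have that value. If it has value $\mathbf u$, one of them has value at least $\mathbf u$, and one has value at most $\mathbf u$. ∎

**Proof of Theorem 6.2.** The second statement follows from the first by Theorem 5.3.

Let $K$ be a conflict. Extend it to a cube $Q$ without new forks, and take $x$ in $K$. The lassos of $s$ and $\bar s$ end in opposed loops, so $U_x(Q)$ is symmetric. Every loop of $K$ is reachable from $x$, so $U_x(Q)$ is not constant.

Conversely, suppose that some $U_x(Q)$ is symmetric and not constant. Choose $x$ and $Q$ so that the set $N$ of forks is as small as possible, and write $U_y$ for $U_y(Q)$. By transitivity, we may replace $x$ by the first fork reached from it. By minimality and Theorem 4.2, every $U_y$ is lopsided on every proper face. By Lemma A.1, some $B\subseteq N$ is undecided for $U_x$ on the whole cube. Put $A=N\setminus B$ and $k=|B|$. Lemma 4.3 gives $|N|\ge2$.

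For an assignment $a$ to some forks, let $Q_a$ be the cube in which these forks follow $a$. All completions of $a$ lie in $U_y$ exactly when all endings reachable from $y$ in $Q_a$ are good. In that case we say that $a$ is *good from $y$*. We define *bad from $y$* in the same way.

*Step 1: $B$ is undecided for $U_y$, for every fork $y$.* Suppose that an assignment $a$ to $A$ is good from $y$. The case of an assignment to $B$ that is bad from $y$ is symmetric. Let $X$ be the set of defined facts reachable from $y$ in $Q_a$. Obtain $Q'$ from $Q$ by fixing $y$, according to $a$ if $y\in A$ and arbitrarily otherwise. On this proper face, $B\setminus\{y\}$ is decided for $U_x$. There are two cases.

- Some assignment $a'$ to $A\setminus\{y\}$ is good from $x$ in $Q'$. Let $a''$ equal $a$ on $A\cap X$ and $a'$ on the rest of $A$. A lasso from $x$ in $Q_{a''}$ that enters $X$ stays in $Q_a$ from then on, so it has a good ending. A lasso that avoids $X$ lies in $Q'_{a'}$, so it is good too. Thus $a''$ is good from $x$ in $Q$.
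- Some assignment $b$ to $B\setminus\{y\}$ is bad from $x$ in $Q'$. Then $X$ is not reachable from $x$ in $Q'_b$, because following $a$ from there would lead to a good ending. In particular, $y$ is not reachable. So $b$, extended arbitrarily at $y$ if $y\in B$, is bad from $x$ in $Q$.

Both cases contradict the choice of $B$. Hence Lemma 4.3 applies to $U_y$ for every fork $y$, with the same $k$. In particular, all these sets are symmetric and not constant.

*Step 2: $U_y=U_x$ for every fork $y$.* Let $C\subseteq N$ have size $k-1$. By Lemma 4.3, for each fork exactly two assignments to $N\setminus C$ are good from it, and they are opposite.

Some assignment is good from all forks at once. Indeed, let $a$ be good from every fork in a set $Y$, and let $a'$ be good from $y$. Use $a$ on the facts reachable from $Y$ in $Q_a$, and $a'$ elsewhere. As in the first case above, the result is good from every fork in $Y\cup\{y\}$.

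So the two assignments are the same for all forks. The sets $U_y$ therefore contain the same $C$-faces for every $C$, and by Lemma 4.3 they are equal.

*Step 3: the links of $Q$ form a knot.* For a fork $y$, the set $U_y$ depends on every coordinate. Otherwise, fixing an irrelevant coordinate would give a symmetric, non-constant cube with fewer forks. In particular, every fork is reachable from every other fork.

Let $v$ be a fork, and choose a fork $y\ne v$. Some link from a fork other than $v$ ends in $v$. Suppose that there is only one. If $s$ does not select it, then $v$ is not reached from $y$, and flipping $v$ does not affect membership in $U_y$. If $s$ selects it, then $\bar s$ does not, and symmetry gives the same conclusion. Then $U_y$ does not depend on $v$, a contradiction.

So at least two links end in each fork. Only $2|N|$ steps leave forks, and each starts at most one link. Hence each of them starts a link, and exactly two links end in each fork. The union $K$ of the links is a knot.

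*Step 4: $K$ is a conflict.* Let $L$ and $L'$ be opposed loops, and let $y$ and $y'$ be forks on them. At a common fork the two loops take different steps. So there is an $s$ that follows $L$ such that $\bar s$ follows $L'$. By Step 2 and symmetry,
$$L\text{ is good}\iff s\in U_y\iff\bar s\in U_{y'}\iff L'\text{ is good}.$$
Every lasso from $x$ in $Q$ ends in a loop of $K$. Since $U_x$ is not constant, not all these loops agree. ∎

In the remaining proofs, we view a knot as a multigraph whose vertices are the forks and whose edges are the links. Each vertex has two incoming and two outgoing edges. Links that end in different forks share no non-fork. Hence simple cycles of the multigraph are loops, and vertex-disjoint cycles share no fact.

Removing a cycle keeps in-degrees equal to out-degrees. This gives the following property.

> (∗) Every loop of a knot belongs to a partition of the links into loops. In a conflict, all loops of such a partition agree.

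**Proof of Corollary 6.3.** A bipartite multigraph in which all degrees are two splits into two perfect matchings. Applied to the starts and ends of the links, this splits the links into two permutations of the forks. Let $\mathcal C_1$ and $\mathcal C_2$ be their families of cycles. These loops are pairwise opposed, so they agree. Some loop of the conflict does not agree with them. Let $\mathcal E$ be a partition containing it, as given by (∗). ∎

**Proof of Corollary 6.4.** By Theorem 6.2, it suffices to rule out a conflict $K$. A *trail* is a closed path in $K$ that repeats no link. It visits no fact more than twice.

We claim that the links of each trail can be partitioned into loops that agree with it. This is clear for a loop. Any other trail splits at a repeated fork into two shorter trails. By induction, both have such partitions. All loops in them are pairwise opposed, so the two trails agree. By hypothesis, the whole trail agrees with them.

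It follows that trails without a common link agree, and that a trail agrees with both parts of any split.

Now pair the two incoming links with the two outgoing links at each fork. Following the pairs partitions the links into trails, which are all good or all bad. Changing the pairing at one fork either splits one trail or merges two, so it does not change which of these holds. Any two pairings are connected by such changes, and every loop is a trail of some pairing. So all loops of $K$ agree, a contradiction. ∎

**Proof of Corollary 6.5.** Let $\varepsilon(y)=1$ for negative facts and $\varepsilon(y)=-1$ for positive facts. Call a vector indexed by the defined facts of $D$ *small* if its entries lie in $\{-1,0,1\}$. For a small $\alpha$, write $\alpha\succeq0$ if
$$\{y:\varepsilon(y)\alpha(y)=1\}\succeq\{y:\varepsilon(y)\alpha(y)=-1\},$$
and write $\alpha\succ0$ if this comparison is strict.

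Suppose that $\alpha$, $\beta$ and $\alpha+\beta$ are small and that $\alpha,\beta\succeq0$. We claim that $\alpha+\beta\succeq0$, strictly if one of the two comparisons is strict. Let $Y$ be the set of facts where $\varepsilon\alpha=-1$ or $\varepsilon\beta=1$. Since $\alpha+\beta$ is small, there are sets $X,Z$ with $\varepsilon\alpha=1_X-1_Y$ and $\varepsilon\beta=1_Y-1_Z$. De Finetti's axiom gives $X\succeq Y\succeq Z$, and applying it again to $X$ and $Z$ gives the claim.

Suppose that there is a conflict, and apply Corollary 6.3. Let $\varphi_i$ be the indicator vector of the facts in $\mathcal C_i$, and let $\delta_1,\dots,\delta_m$ be those of the loops in $\mathcal E$. Then
$$\varphi_1+\varphi_2=\delta_1+\dots+\delta_m.$$
Assume that the loops in $\mathcal E$ are the bad ones; otherwise reverse $\succeq$. By the claim, $\varphi_1,\varphi_2\succeq0$. Also $-\delta_j\succeq0$ for all $j$. The first comparisons are strict for one threshold, and the second for the other.

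Each partial sum $\varphi_1-\delta_1-\dots-\delta_j$ lies coordinatewise between $-\varphi_2$ and $\varphi_1$, so it is small. Applying the claim $m$ times gives $-\varphi_2\succ0$, which contradicts $\varphi_2\succeq0$. Lemma A.3 and Theorem 6.2 finish the proof. ∎

**Proof of Theorem 6.6.** We first find all conflicts of $\mathcal B_U$, in any dependency graph. For $\theta=\mathbf t$, a conflict contains a good loop. By (∗) it is a union of good loops, so it lies in $R_n$. The loops of a knot in $R_n$ are the $C_s$ with $s$ in some face, and two of them are opposed exactly when they are mirror images in that face. So the conflicts correspond to the faces on which $U$ is symmetric and not constant. For $\theta=\mathbf u$, the same holds with bad loops and the complement of $R_n$.

*Part 1.* If $U$ is lopsided, there are no conflicts by Theorem 4.2. Consistency follows from Lemma A.3, Theorem 6.2 and Proposition 2.4. If $U$ is not lopsided, then $R_n$ contains a conflict. Since $R_n$ is strict, Corollary 5.5(2) gives an inconsistent complementary frame on the facts of $R_n$, their complements and the truth values.

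*Part 2.* Take $U=\{0\cdots0,\,1\cdots1\}$. The only face on which $U$ is symmetric and not constant is the whole cube. So conflicts exist, and each has $n$ forks.

*Part 3.* Every upward closed set is lopsided: on a face where it is not constant, it contains the top point but not its mirror image. Each subset of the middle layer generates a different upward closed set. This gives the lower bound.

For the upper bound, view $U$ as a 0–1 matrix of size $2^h\times2^h$. Its rows are the simple paths $p$ from $x_1$ to $x_{h+1}$, and its columns are the simple paths $q$ from $x_{h+1}$ to $x_1$. Let $\mathcal B'$ be monotone and selective, with the same supported values as $\mathcal B_U$. Frames with one singleton body for each fact show that $\mathcal B'$ and $\mathcal B_U$ give the same value to every lasso of $R_n$.

Suppose that $pq,p'q'\in U$ and $pq',p'q\notin U$. Consider the branch
$$\mathbf b=(pq\,p'q')^\omega=p\,(qp'\,q'p)^\omega .$$
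By (S) at $x_1$, it has value $\mathbf t$ under $\mathcal B'$. The lassos $(qp')^\omega$ and $(q'p)^\omega$ both have value $\mathbf u$. By (M), the branch $p(qp')^\omega$ has the same value as $p(q'p)^\omega=(pq')^\omega$, namely $\mathbf u$. By (S) at $x_{h+1}$, the value of $\mathbf b$ is then $\mathbf u$, a contradiction.

So the rows of the matrix form a chain under inclusion. Such a matrix is determined by its $2^{h+1}$ row and column sums, and each sum takes one of $2^h+1$ values. ∎
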